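\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title[Approximation of couplings]{Uniform approximation of couplings: the optimal threshold and $C^k$ norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, on arbitrary probability spaces, which couplings can be approximated uniformly under a perturbation of their marginals, and with which threshold. On closed manifolds we prove that every $C^k$ coupling can be so approximated in the $C^k$ norm if and only if $k\le 2$ or all the factors have dimension one.
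\end{abstract}

\maketitle

\section{Introduction}

Let $(X,\mu)$ be the product of $N\ge2$ probability spaces $(X_j,\mu_j)$, and let $(\hat X_j,\hat\mu_j)$ be the product of all the factors but the $j$-th. A \emph{marginal} is a probability density on some $X_j$, and a \emph{coupling} is a probability density on $X$. For marginals $\rho=(\rho_1,\dots,\rho_N)$ we write
\[
\Pi(\rho):=\{P\ge0 \mid \pi_jP=\rho_j \text{ for all } j\},\qquad \pi_jP(x_j):=\int_{\hat X_j}P(x_j,y)\,d\hat\mu_j(y).
\]
We speak of the \emph{continuous setting} when the $X_j$ are separable metric spaces, the $\mu_j$ are Borel with full support, and only bounded continuous marginals and couplings are admitted.

To compare regularized optimal transport problems with nearby data, one has to turn a coupling $P$ into a nearby element of $\Pi(\rho)$, knowing only that each $\rho_j$ is close to $\pi_jP$. For the uniform norm, set
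\[
\delta(\rho):=\max_j\norm{\rho_j-\pi_jP}_{L^\infty(\mu_j)}.
\]
The \emph{optimal threshold} $\sigma_P(\eps)$ is the supremum of those $\delta\ge0$ such that, whenever $\delta(\rho)\le\delta$, some $P'\in\Pi(\rho)$ satisfies $\norm{P-P'}_{L^\infty(\mu)}\le\eps$.

The analogous problem for weak topologies is treated in \cite{BP,GS}. The $L^2$ and $W^{1,2}$ norms of square roots of densities, which matter in Density Functional Theory, are treated by Bindini and De Pascale \cite{BDP}; see also \cite{B,CFK}. The closest work to ours, and the best result we know for the uniform norm, is by Bindini and Rajala \cite{BR}. They prove that $\sigma_P(\eps)>0$ when $P$ is continuous and $\spt\mu$ is compact. From the modulus of continuity of $P$ they derive a threshold that guarantees an error $K\eps$, where $K\ge5N$ depends on $P$, and they show that its order is sharp for Lipschitz couplings. Sharpness for other moduli is left open. They also give examples in which approximation fails without continuity or without compactness.

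There is one evident obstruction. A non-negative function within $\eps$ of $P$ lies above $(P-\eps)_+$, so its marginals $\rho_j$ must satisfy
\begin{equation}\label{eq:obstruction}
\pi_j(P-\eps)_+\le\rho_j\quad\text{$\mu_j$-a.e., for } j=1,\dots,N.
\end{equation}
Our first result says that for small perturbations there is no other. For $0<\eps<1$ let
\[
s_P(\eps):=\min_j\ \essinf\big\{\pi_j(P\wedge\eps)(x_j)\ \big|\ \pi_j(P-\eps)_+(x_j)>0\big\}.
\]

\begin{thm}\label{thm:uniform}
For every coupling $P$ on a product of probability spaces there is $c=c(P)>0$ such that the following hold for all $0<\eps<1$.
\begin{enumerate}[(i)]
\item If $\delta(\rho)\le c\eps$, then there is $P'\in\Pi(\rho)$ with $\norm{P-P'}_{L^\infty(\mu)}\le\eps$ if and only if \eqref{eq:obstruction} holds.
\item $\min\{\sigma_P(\eps),c\eps\}=\min\{s_P(\eps),c\eps\}$. In particular, $\sigma_P(\eps)>0$ if and only if $s_P(\eps)>0$.
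\end{enumerate}
Both statements also hold in the continuous setting.
\end{thm}

Continuity and compactness are thus replaced by a necessary and sufficient condition. Moreover, the threshold is found exactly unless it is at least $c\eps$. In that case the theorem gives only this linear bound, whose order is the best one can expect, since $\norm{P-P'}_{L^\infty(\mu)}\ge\delta(\rho)$.

Our second result settles when the derivatives of $P$ can be approximated uniformly as well. The case $k=0$ is contained in \cite{BR}.

\begin{thm}\label{thm:smooth}
Let $X_1,\dots,X_N$ be closed smooth manifolds of positive dimension, let the $\mu_j$ be Borel probability measures with full support, and let $k\ge0$ be an integer. The following are equivalent.
\begin{enumerate}[(a)]
\item For every coupling $P\in C^k(X)$ and every $\eps>0$ there is $\sigma>0$ such that, for all $C^k$ marginals with $\max_j\norm{\rho_j-\pi_jP}_{C^k}<\sigma$, some $P'\in\Pi(\rho)\cap C^k(X)$ satisfies $\norm{P-P'}_{C^k}<\eps$.
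\item Either $k\le2$, or $\dim X_j=1$ for every $j$.
\end{enumerate}
\end{thm}

Nothing is assumed on the zero sets, and this is what makes the case $k\ge2$ delicate. The new coupling has to vanish over the zeros of $\rho_j$, which need not be zeros of $\pi_jP$. Yet cutting $P$ off near these points may change its second derivatives by a fixed amount.

Theorem \ref{thm:uniform} is proved in Section \ref{sec:uniform}, and the implication (b)$\Rightarrow$(a) in Section \ref{sec:smooth}. Section \ref{sec:remarks} establishes the following.
\begin{enumerate}[A.]
\item If (b) fails, then (a) fails, even for a $C^\infty$ coupling. This completes the proof of Theorem \ref{thm:smooth}.
\item The analogue of (a) for the Lipschitz norm is false.
\item On $[0,1]^N$, couplings with a concave modulus of continuity $\omega$ admit, for small $\eps$, the threshold $\frac1{(N-1)!}\int_0^\eps\omega^{-1}(t)^{N-1}dt$. For all large multiples of any such modulus this is optimal, constant included, which answers the question of sharpness left in \cite{BR}.
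\end{enumerate}

\section{Proof of Theorem \ref{thm:uniform}}\label{sec:uniform}

From now on $p_j:=\pi_jP$. We will twice use a standard completion step, found for instance in \cite[Section 2]{BDP} and in the rounding procedure of \cite{AWR}.

\begin{lemma}\label{lem:completion}
Let $Q\ge0$ satisfy $r_j:=\rho_j-\pi_jQ\ge0$ for all $j$, and suppose that $m:=1-\int Q\,d\mu>0$. Then $Q+m^{1-N}r_1\otimes\dots\otimes r_N\in\Pi(\rho)$.
\end{lemma}

\begin{proof}
Every $r_j$ has integral $m$, so the $j$-th marginal of the second summand is $r_j$.
\end{proof}

As in \cite{BR}, we make room for the correction by removing mass from each slice. Here the mass is taken from the bottom layer $P\wedge\eps$ only, and for all the marginals at once.

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Put $a_j:=\pi_j(P\wedge1)$, $a:=\int P\wedge1\,d\mu\in(0,1]$ and $\lambda:=2^{-N}a^{N-1}$. By dominated convergence we can fix $c>0$ with
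\begin{equation}\label{eq:c}
2c+\sum_{l=1}^N\int_{\{a_l>0\}}\frac{c}{\max\{c,a_l\}}\,d\mu_l\le\lambda .
\end{equation}
Given $0<\eps<1$, let $M:=P\wedge\eps$ and $q_j:=\pi_jM$. Then $\pi_j(P-\eps)_+=p_j-q_j$. Moreover $q_j\ge\eps a_j$, because $M\ge\eps(P\wedge1)$.

(i) We have seen that \eqref{eq:obstruction} is necessary. Assume that it holds and that $\delta(\rho)\le c\eps$, so that
\begin{equation}\label{eq:deficit}
p_j-\rho_j\le\min\{q_j,c\eps\}.
\end{equation}
Define
\[
\theta_j:=\frac{c\eps}{\max\{c\eps,q_j\}},\qquad \theta(x):=\max\{\lambda,\theta_1(x_1),\dots,\theta_N(x_N)\},\qquad Q:=P-\theta M.
\]
As $\theta\le1$, we have $(P-\eps)_+\le Q\le P$. The residual marginals are $r_j=\rho_j-p_j+\pi_j(\theta M)$. They are non-negative by \eqref{eq:deficit}, since $\pi_j(\theta M)\ge\theta_jq_j=\min\{q_j,c\eps\}$.

To bound them from above, use $\theta\le\lambda+\sum_l\theta_l$. We have $\theta_l\le c/\max\{c,a_l\}$, and $M(x)\le\eps\mathbf 1_{\{a_l>0\}}(x_l)$ almost everywhere. Hence \eqref{eq:c} gives
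\[
r_j\le c\eps+\lambda\eps+\theta_jq_j+\eps\sum_{l\ne j}\int_{\{a_l>0\}}\theta_l\,d\mu_l\le2\lambda\eps .
\]
The missing mass is $m=\int\theta M\,d\mu\ge\lambda\eps a$. Therefore the coupling $P'$ of Lemma \ref{lem:completion} satisfies
\[
-\eps\le P'-P\le\frac{(2\lambda\eps)^N}{(\lambda\eps a)^{N-1}}=\eps .
\]

(ii) If $\delta(\rho)\le s_P(\eps)$, then $\rho_j\ge p_j-q_j$ almost everywhere on $\{p_j>q_j\}$, and trivially elsewhere. By (i), $\sigma_P(\eps)\ge\min\{s_P(\eps),c\eps\}$.

It remains to show that $\sigma_P(\eps)\le\delta$ whenever $s_P(\eps)<\delta<c\eps$. Take $s_P(\eps)<s<\delta$. For some $j$, the set $E:=\{q_j<s,\ q_j<p_j\}$ has positive measure. Let $\phi\colon[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,s]$ and to $0$ on $[\delta,\infty)$, and put
\[
g:=\phi(q_j)\min\{p_j,\delta\},\qquad \psi:=1-\phi(q_j).
\]
The function $g$ vanishes outside $\{0<a_j<c\}$, which has measure at most $\lambda$ by \eqref{eq:c}. The function $\psi$ equals $1$ on $\{a_j\ge c\}$, which has measure at least $a-c\ge\lambda$. Thus $b:=\int g\,d\mu_j\big/\int\psi\,d\mu_j\le\delta$, and the marginals
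\[
\rho_j:=p_j-g+b\psi,\qquad \rho_l:=p_l\quad(l\ne j)
\]
satisfy $\delta(\rho)\le\delta$. On $E$ we have $\rho_j=p_j-\min\{p_j,\delta\}<p_j-q_j$, which violates \eqref{eq:obstruction}.

In the continuous setting, $\pi_j$ preserves bounded continuity by dominated convergence. So the couplings and marginals constructed above are bounded and continuous. Since the measures have full support, almost everywhere inequalities between continuous functions hold everywhere, and the same proof applies.
\end{proof}

For bounded couplings, the implication derived from continuity in \cite[Lemma 2.1]{BR} turns out to characterize approximability.

\begin{corollary}
Let $P$ be a bounded coupling and $0<\eps<1$. Then $\sigma_P(\eps)>0$ if and only if there is $\delta>0$ such that, for every $j$ and $\mu_j$-a.e.\ $x_j$,
\[
\pi_jP(x_j)<\delta\implies P(x_j,\cdot)\le\eps\quad\text{$\hat\mu_j$-a.e.}
\]
In the continuous setting this holds as soon as $\{P\ge\eps\}$ is compact.
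\end{corollary}

\begin{proof}
Since $\eps p_j/\norm P_\infty\le q_j\le p_j$, the condition is equivalent to $s_P(\eps)>0$. For the last claim, $p_j$ is continuous and positive on the compact projection of $\{P\ge\eps\}$ to $X_j$.
\end{proof}

\section{Proof of Theorem \ref{thm:smooth}: sufficiency}\label{sec:smooth}

Fix Riemannian metrics and write $\norm\cdot_k$ for the $C^k$ norms; the maps $\pi_j$ are bounded in these norms. Let $P\in C^k(X)$ be a coupling, and let $\rho^n_j\to p_j$ in $C^k$ be marginals. To prove (a), it suffices to find $P_n\in\Pi(\rho^n)$ with $P_n\to P$ in $C^k$. We will often use that, by full support, a continuous non-negative function vanishes on every slice on which its integral is zero.

We first relax the marginal constraints to inequalities.

\begin{lemma}\label{lem:relax}
The couplings $P_n$ exist provided that, for every $\eta>0$, there are non-negative $F_n\in C^k(X)$ with
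\begin{equation}\label{eq:goal}
\limsup_n\norm{F_n-P}_k\le\eta,\qquad \pi_jF_n\le(1+\eta)\rho_j^n\quad\text{for all $j$ and all large $n$.}
\end{equation}
\end{lemma}

\begin{proof}
After dividing by $1+\eta$ and taking a diagonal sequence, we may assume that $F_n\to P$ and $\pi_jF_n\le\rho^n_j$. Then $e_n:=\frac1n+\max_j\norm{\rho_j^n-\pi_jF_n}_k\to0$. For large $n$, apply Lemma \ref{lem:completion} to $Q=(1-e_n)F_n$. We have $m\ge e_n$ and $\norm{r_j}_k\le Ce_n$, so the added tensor product has $C^k$ norm $O(e_n)$.
\end{proof}

A \emph{family of cut-offs} for a closed subset $K$ of a closed manifold consists of smooth functions $0\le\chi_r\le1$, for small $r>0$, that equal $1$ near $K$, are supported within distance $r$ of $K$, and satisfy $|D^i\chi_r|\le Cr^{-i}$ for $i\le k$. Such families are obtained by mollifying indicator functions in charts. For $K=\emptyset$ we take $\chi_r=0$.

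\begin{lemma}\label{lem:cutoff}
For each family of cut-offs there is $C_0$ such that, if $G\in C^k$ and all the derivatives of $G$ of order less than $k$ vanish on $K$, then
\[
\limsup_{r\to0}\norm{\chi_rG}_k\le C_0\max_K|D^kG|.
\]
\end{lemma}

\begin{proof}
On $\spt\chi_r$, Taylor's formula gives $|D^iG|\le Cr^{k-i}(\max_K|D^kG|+o(1))$ for $i\le k$. Now apply the Leibniz rule.
\end{proof}

\begin{prop}
Statement (a) holds for $k\le1$.
\end{prop}

\begin{proof}
The derivatives of $P$ up to order $k$ vanish on $K=\{P=0\}$. By Lemma \ref{lem:cutoff}, $F:=(1-\chi_r)P$ is within $\eta$ of $P$ for small $r$. The function $\pi_jF\le p_j$ is supported in a compact subset of $\{p_j>0\}$, on which $p_j\le(1+\eta)\rho^n_j$ for large $n$. So $F_n=F$ satisfies \eqref{eq:goal}.
\end{proof}

For $k=2$, we would like to replace $P$, near the zeros of $p_j$, by a quadratic form in $\nabla\rho_j^n$. This has the right zeros but may be only $C^1$. We recover the lost derivative by mollifying at a variable scale, in the spirit of Whitney's extension method and of the Fefferman--Phong decomposition \cite{FP}. Fix an even smooth probability density $\varphi$ supported in the unit ball of $\R^d$. For non-negative $h\in C^2(\T^d)$ define
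\[
V_h(x):=\int_{\R^d}\nabla h\big(x-\sqrt{h(x)}\,\xi\big)\varphi(\xi)\,d\xi .
\]

\begin{lemma}\label{lem:field}
Let $h_n\to h$ in $C^2(\T^d)$ be non-negative, and let $\omega$ be a bounded common modulus of continuity of their Hessians. There is $C$ such that, for every $g\in\{h,h_1,h_2,\dots\}$,
\[
|V_g-\nabla g|\le C\sqrt g\,\omega(\sqrt g).
\]
Moreover $V_g\in C^1$, and on $\{g=0\}$ we have $V_g=0$ and $DV_g=D^2g$. Finally, $V_g\otimes V_g\in C^2$, and $V_{h_n}\otimes V_{h_n}\to V_h\otimes V_h$ in $C^2$.
\end{lemma}

\begin{proof}
Write $V=V_g$ and $t=\sqrt g$; all constants are independent of $g$. Glaeser's inequality $|\nabla g|^2\le2\norm{D^2g}_\infty\,g$ (see \cite{G}) gives $|\nabla g|\le Ct$. Hence $|Dt|\le C$ and $|D^2t|\le C/t$ on $\{g>0\}$. On this set $V(x)=W(x,t(x))$, where
\[
W(x,s):=\int_{\R^d}\nabla g(x')\,s^{-d}\varphi\Big(\frac{x-x'}s\Big)dx'
\]
is smooth for $s>0$. Fix $x_0$ and let $\ell$ be the affine Taylor polynomial of $\nabla g$ at $x_0$. As $\varphi$ is even, $W(x,s)-\ell(x)$ is given by the same integral with $\nabla g-\ell$ in place of $\nabla g$. On $B(x_0,s)$ we have $|\nabla g-\ell|\le s\,\omega(s)$. Differentiating the kernel, we find
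\[
|D^i_{x,s}(W-\ell)(x_0,s)|\le Cs^{1-i}\omega(s),\qquad i=0,1,2 .
\]
By the chain rule, on $\{g>0\}$,
\begin{equation}\label{eq:V}
|V-\nabla g|\le Ct\,\omega(t),\qquad |DV-D^2g|\le C\omega(t),\qquad |D^2V|\le C\omega(t)/t .
\end{equation}

If $g(z)=0$, then $V(z)=\nabla g(z)=0$ and $t(x)\le C|x-z|$. The first bound in \eqref{eq:V} shows that $V$ is differentiable at $z$, with $DV(z)=D^2g(z)$. The second then shows that $V\in C^1$.

Let $E=V^aV^b$ be a product of two components. Then $DE=V^aDV^b+V^bDV^a$. This is differentiable also at a zero $z$ of $g$, with derivative $DV^a\otimes DV^b+DV^b\otimes DV^a$, because $V(z)=0$ and $DV$ is continuous. On $\{g>0\}$ there are the additional terms $V^aD^2V^b+V^bD^2V^a$, which are $O(\omega(t))$ since $|V|\le Ct$. So on all of $\T^d$,
\begin{equation}\label{eq:E}
|E|+|DE|\le Ct,\qquad \big|D^2E-\nabla\partial_ag\otimes\nabla\partial_bg-\nabla\partial_bg\otimes\nabla\partial_ag\big|\le C\omega(t).
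\end{equation}
In particular $D^2E$ is continuous at the zeros of $g$, and $E\in C^2$.

Let $\tau>0$. On $\{h\ge\tau^2\}$, the formula $V=W(x,t(x))$ shows that $V_{h_n}\to V_h$ uniformly with two derivatives. On $\{h<\tau^2\}$ we have $\sqrt{h_n}<2\tau$ for large $n$. There, by \eqref{eq:E}, the difference $V_{h_n}\otimes V_{h_n}-V_h\otimes V_h$ and its first two derivatives are at most $C(\tau+\omega(2\tau))+o(1)$. Letting $n\to\infty$ and then $\tau\to0$ ends the proof.
\end{proof}

We can now handle a single marginal.

\begin{prop}\label{prop:one}
Let $M,Y$ be closed manifolds and $\nu$ a Borel probability measure on $Y$ with full support. For a function $G$ on $M\times Y$ write $\overline G(x):=\int G(x,y)\,d\nu(y)$. Let $0\le F\in C^2(M\times Y)$, and let $0\le h_n\to h:=\overline F$ in $C^2(M)$. Then there are $0\le F_n\to F$ in $C^2$ with $\overline{F_n}\le h_n$.
\end{prop}

\begin{proof}
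We may assume $M=\T^d$. Indeed, take a finite smooth partition of unity $(\zeta_i)$ subordinate to charts, regarded as open subsets of $\T^d$, and apply the result to $\zeta_iF$ and $\zeta_ih_n$. The functions obtained vanish outside $\spt\zeta_i\times Y$, so they can be carried back to $M\times Y$ and summed. Also, as in Lemma \ref{lem:relax}, it suffices to achieve $\limsup\norm{F_n-F}_2\le\eta$ and $\overline{F_n}\le(1+\eta)h_n$ for large $n$, for any given $\eta>0$.

Let $Z:=\{h=0\}$. If $Z$ is empty, take $F_n=F$. Otherwise fix cut-offs $\chi_r(x)$ for $Z$. They are also cut-offs for $Z\times Y$; let $C_0$ be the corresponding constant of Lemma \ref{lem:cutoff}.

\emph{Step 1: the quadratic form.} Both $F$ and $DF$ vanish on $Z\times Y$. Differentiating in $y$, we see that the only block of $D^2F$ that can be non-zero there is $A(z,y):=D_x^2F(z,y)\ge0$. Its $\nu$-integral is $H(z):=D^2h(z)$, so $\ker H(z)\subset\ker A(z,y)$ for all $y$. For $\gamma>0$ put $R(z):=(H(z)+\gamma I)^{-1}$.

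We claim that $\gamma AR\to0$ uniformly on $Z\times Y$ as $\gamma\to0$. If not, there are $\gamma_i\to0$, points $(z_i,y_i)\to(z,y)$ and unit vectors $e_i$ such that $\xi_i:=\gamma_i(H(z_i)+\gamma_iI)^{-1}e_i$ satisfies $\inf_i|A(z_i,y_i)\xi_i|>0$. But $|\xi_i|\le1$ and $|H(z_i)\xi_i|\le\gamma_i$. A limit point of $(\xi_i)$ then lies in $\ker H(z)\setminus\ker A(z,y)$, which is impossible.

Since $RH=HR=I-\gamma R$ has norm at most $1$, the claim gives $H(RAR)H\to A$ uniformly. Fix $\gamma$ with $C_0|H(RAR)H-A|<\eta$ on $Z\times Y$. As quadratic forms,
\[
\overline{RAR}=RHR=R-\gamma R^2<R\quad\text{on }Z.
\]
Extend $(RAR)^{1/2}$ continuously to $\T^d\times Y$, approximate it uniformly by a smooth matrix field $S$, and put $B:=S^TS\ge0$. For a close enough approximation,
\begin{equation}\label{eq:B}
C_0|HBH-A|<\eta\ \text{ on }Z\times Y,\qquad \overline B<R\ \text{ on }Z.
\end{equation}
By Lemma \ref{lem:field},
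\[
G_n:=\tfrac12\langle BV_{h_n},V_{h_n}\rangle\longrightarrow G:=\tfrac12\langle BV_h,V_h\rangle\quad\text{in }C^2(\T^d\times Y).
\]
On $Z\times Y$, both $G$ and $DG$ vanish, and $D^2G$ reduces to the block $D^2_xG=HBH$.

\emph{Step 2: the marginal near $Z$.} We show that, for some open $U\supset Z$,
\begin{equation}\label{eq:near}
\overline{G_n}\le(1+\eta/2)h_n\quad\text{on $U$, for large }n.
\end{equation}
By compactness it is enough to work near a fixed $z\in Z$. Choose a ball around $z$ on which $D^2h_n\le H(z)+\gamma I$ for large $n$. If $x$ is close to $z$ and $n$ is large, then $\overline B(x)\le R(z)$, and both $x$ and $x':=x-R(z)\nabla h_n(x)$ lie in this ball. In terms of the norm $|v|_z:=(\frac12\langle R(z)v,v\rangle)^{1/2}$, Taylor's formula gives
\[
0\le h_n(x')\le h_n(x)-|\nabla h_n(x)|_z^2 .
\]
So, at the point $x$,
\[
\overline{G_n}^{\,1/2}\le|V_{h_n}|_z\le|\nabla h_n|_z+\gamma^{-1/2}|V_{h_n}-\nabla h_n|\le\sqrt{h_n}\,\Big(1+C\gamma^{-1/2}\omega\big(\sqrt{h_n}\big)\Big).
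\]
Since $h_n(x)\to0$ as $x\to z$ and $n\to\infty$, this proves \eqref{eq:near}. In the limit, $\overline G\le(1+\eta/2)h$ on $U$.

\emph{Step 3: gluing.} By \eqref{eq:B} and Lemma \ref{lem:cutoff}, we can fix $r$ with $\spt\chi_r\subset U$ and $\norm{\chi_r(G-F)}_2\le\eta$. Then
\[
0\le F_n:=\chi_rG_n+(1-\chi_r)F\longrightarrow F+\chi_r(G-F)\quad\text{in }C^2 .
\]
On an open neighbourhood of $Z$ we have $\chi_r=1$, and \eqref{eq:near} applies. Outside it, $h$ is bounded away from zero and $\overline{F_n}$ converges uniformly to a function not exceeding $(1+\eta/2)h$. Hence $\overline{F_n}\le(1+\eta)h_n$ everywhere, for large $n$.
\end{proof}

\begin{prop}
Statement (a) holds for $k=2$.
\end{prop}

\begin{proof}
Let $Z_j:=\{p_j=0\}$, and let $K$ be the closed set of points $x$ such that $x_j\in Z_j$ for at least two indices $j$. If $x_j\in Z_j$, then $P(x)=0$, $DP(x)=0$, and only the $(j,j)$ block of $D^2P(x)$ can be non-zero, as in Step 1. So $P$, $DP$ and $D^2P$ all vanish on $K$. By Lemma \ref{lem:cutoff} there is a smooth $0\le\psi\le1$, vanishing near $K$, with $\norm{P-\psi P}_2\le\eta$.

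By compactness we can choose cut-offs $\chi^j(x_j)$ for the sets $Z_j$ with $\psi\chi^j\chi^l=0$ for $j\ne l$. Proposition \ref{prop:one} provides, for each $j$, functions $0\le P_n^j\to P$ in $C^2$ with $\pi_jP^j_n\le\rho^n_j$. Set
\[
F_n:=\psi\Big[\Big(1-\sum_j\chi^j\Big)P+\sum_j\chi^jP^j_n\Big].
\]
Then $F_n\ge0$ and $F_n\to\psi P$ in $C^2$. Where $\chi^j=1$ we have $F_n=\psi P^j_n$, so $\pi_jF_n\le\rho_j^n$ on an open neighbourhood of $Z_j$. Outside it, $p_j$ is bounded away from zero and $\pi_jF_n\to\pi_j(\psi P)\le p_j$ uniformly. This proves \eqref{eq:goal}.
\end{proof}

For one-dimensional factors we divide $P$, approximately, by the product of its marginals. The tool is Whitney's spectral theorem (\cite{W}; see also \cite[Chapter II]{M}):

\smallskip
\noindent\emph{Let $\Omega\subset\R^N$ be open, $\mathcal I$ an ideal of $C^k(\Omega)$, and $F\in C^k(\Omega)$. Suppose that at each point of $\Omega$ the Taylor polynomial of order $k$ of $F$ equals that of some element of $\mathcal I$. Then $F$ is a limit of elements of $\mathcal I$ in $C^k_{\mathrm{loc}}(\Omega)$.}
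\smallskip

\noindent By a partition of unity, the same holds on a closed manifold.

\begin{prop}
Statement (a) holds for every $k$ if all the $X_j$ have dimension one.
\end{prop}

\begin{proof}
Let $p:=p_1\otimes\dots\otimes p_N$. Given $z\in X$, take product coordinates centred at $z$. Let $\beta_j$ be the order of the first non-zero derivative of $p_j$ at $z_j$, with $\beta_j=k+1$ if there is none of order at most $k$. Then
\begin{equation}\label{eq:slice}
\partial_j^lP=0\quad\text{on }\{x_j=z_j\},\qquad 0\le l<\beta_j .
\end{equation}
This follows by induction on $l$: once the lower derivatives vanish on the slice, $\partial_j^lP$ is non-negative there, and its integral is $p_j^{(l)}(z_j)=0$.

By \eqref{eq:slice}, the Taylor polynomial of order $k$ of $P$ at $z$ is divisible by $x^\beta$. In particular it is zero on $K:=\{z\mid |\beta(z)|>k\}$, a closed set because the $\beta_j$ are upper semicontinuous. For $z\notin K$, the Taylor polynomial of $p$ is $x^\beta$ times a polynomial with non-zero constant term, which is invertible modulo terms of degree above $k$. By Whitney's theorem, $P$ lies in the closure of the ideal $p\,C^k(X)$.

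Lemma \ref{lem:cutoff} gives a smooth $0\le\psi\le1$, vanishing near $K$, with $\norm{P-\psi P}_k\le\eta/3$. We claim that there is $C$ such that
\begin{equation}\label{eq:division}
|P-Gp|\le C\norm{P-Gp}_k\;p\quad\text{on }\spt\psi,\qquad\text{for all }G\in C^k(X).
\end{equation}
Indeed, let $z\in\spt\psi$, so that $|\beta|\le k$. On a small coordinate box around $z$ we have $p\ge c_z|x^\beta|$ with $c_z>0$. The function $P-Gp$ also satisfies \eqref{eq:slice}. Taylor's formula, applied in one variable after another, bounds it on the box by $|x^\beta|\sup|\partial^\beta(P-Gp)|$. Covering $\spt\psi$ by finitely many boxes gives \eqref{eq:division}.

Choose $0<\tau<\eta/2$ with $\tau\norm{\psi p}_k\le\eta/3$. Then choose $G\in C^k(X)$ such that $\norm{\psi(P-Gp)}_k\le\eta/3$ and $|P-Gp|\le\tau p$ on $\spt\psi$. The function $W:=\psi(G+\tau)$ satisfies
\[
\norm{Wp-P}_k\le\eta,\qquad 0\le Wp\le P+2\tau p .
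\]
As $\{p>0\}$ is dense in $X\setminus K$ and $W=0$ on $K$, we have $W\ge0$. Define
\[
F_n:=W\cdot(\rho^n_1\otimes\dots\otimes\rho_N^n),
\]
so that $0\le F_n\to Wp$ in $C^k$. We can write $\pi_jF_n=\rho^n_jI^n_j$ with $I_j^n:=\pi_j\big(W\prod_{l\ne j}\rho_l^n\big)$. The $I_j^n$ converge uniformly to a continuous function $I_j$, and $p_jI_j=\pi_j(Wp)\le(1+2\tau)p_j$. Thus $I_j\le1+2\tau$ on the closure of $\{p_j>0\}$. Over a point outside this closure the whole slice lies in $K$, so $I_j=0$ there. Hence $I^n_j\le1+\eta$ for large $n$, and \eqref{eq:goal} holds.
\end{proof}

\section{Remarks on Theorems \ref{thm:uniform} and \ref{thm:smooth}}\label{sec:remarks}

\subsection*{A. Condition (b) is necessary}

Let $k\ge3$ and, say, $\dim X_1\ge2$. Take local coordinates $(u,v,w)\in\R\times\R\times\R^{\dim X_1-2}$ on $X_1$. Let $\zeta\ge0$ be smooth, supported in the chart, and equal to a constant $\zeta_0>0$ near the origin. Let $g_1,g_2$ be smooth probability densities on $\hat X_1$ with $g_1(y_0)=0<g_2(y_0)$ for some $y_0$. For non-negative polynomials $f_1,f_2$ specified below, consider
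\[
P(x_1,y):=\zeta(x_1)\big[f_1(u,v)g_1(y)+f_2(u,v)g_2(y)\big],
\]
with $\zeta$ scaled so that $P$ is a coupling.

We will choose smooth $h_s(u,v)\ge0$ converging to $f_1+f_2$ in $C^k_{\mathrm{loc}}$ as $s\to0$. Let $\rho_1^s$ be the normalization of $\zeta h_s$, and $\rho_j^s:=p_j$ for $j\ge2$. These marginals converge to those of $P$ in $C^k$. If (a) were true, there would be $P_s\in\Pi(\rho^s)$ with $P_s\to P$ in $C^k$. Near the origin, the functions
\[
\phi_s(u,v):=\frac{P_s(u,v,0,y_0)}{\zeta_0\,g_2(y_0)}\ge0
\]
would then converge to $f_2$ in $C^k$, and would vanish together with their gradients on $\{h_s=0\}$.

For $k=3$, take a smooth $b\colon\R\to[0,1]$ equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$, and let
\[
f_1=(u-v^2)^2,\qquad f_2=(u+v^2)^2,\qquad h_s=2u^2+2v^4b(v/s).
\]
The $C^3$ norm of $h_s-f_1-f_2$ is $O(s)$. For $|v|<s$ we have $\partial_u\phi_s(0,v)=0$, so $\partial_v^2\partial_u\phi_s(0,0)=0$. This contradicts $\partial_v^2\partial_uf_2(0,0)=4$.

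For $k\ge4$, let
\[
f_1=(u^2-v^2)^2,\qquad f_2=4u^2v^2,\qquad h_s=(u^2+v^2-s^2)^2 .
\]
This uses the classical fact that $(u^2+v^2)^2$ is not extremal among non-negative quartics, although it is a limit of extremal ones. The functional
\[
\Lambda_s\phi:=s^{-4}\int_0^{2\pi}\phi(s\cos t,s\sin t)\cos4t\,dt
\]
annihilates polynomials of degree at most $3$. By Taylor's formula, $|\Lambda_s\phi|\le C\sup_{B(0,s)}|D^4\phi|$ with $C$ independent of $s$, so $\Lambda_s(\phi_s-f_2)\to0$. But $\Lambda_s\phi_s=0$ and $\Lambda_sf_2=-\pi/2$. This contradiction completes the proof of Theorem \ref{thm:smooth}.

\subsection*{B. The $C^1$ norm cannot be replaced by the Lipschitz norm}

We rescale the example in \cite[Section 3.B]{BR}. Let $b\ge0$ be a non-zero smooth function supported in $(1,2)^2$. On $\T^2$, identified with $[0,1)^2$ with the Lebesgue measure, consider the Lipschitz coupling
\[
P(x):=C\sum_{n\ge2}2^{-n}b(2^nx),
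\]
where $C$ normalizes the mass. The first marginal of the $n$-th term has $W^{1,\infty}$ norm $O(2^{-n})$. Removing it from $p_1$ and normalizing gives marginals $\rho^n_1\to p_1$ in $W^{1,\infty}$. Every Lipschitz coupling $P'$ with $\pi_1P'=\rho^n_1$ vanishes for $2^{-n}<x_1<2^{1-n}$. Hence $\norm{\nabla(P-P')}_\infty\ge C\norm{\nabla b}_\infty$ for every $n$.

\subsection*{C. The sharp threshold for a modulus of continuity}

In the continuous setting, equip products with the sum of the distances, and suppose that $|P(x)-P(x')|\le\omega(\dist(x,x'))$. If $P(x_j,y)>\eps$, then $P(x_j,y')\wedge\eps\ge(\eps-\omega(\dist(y,y')))_+$ for all $y'$. Consequently
\[
s_P(\eps)\ge s_\omega(\eps):=\min_j\inf_{y\in\hat X_j}\int_{\hat X_j}\big(\eps-\omega(\dist(y,y'))\big)_+\,d\hat\mu_j(y').
\]
The threshold of \cite{BR} corresponds to bounding this integrand from below by a constant on a product of balls.

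Now let $X_j=[0,1]$ with the Lebesgue measure, and let $\omega$ be continuous, concave and strictly increasing on $[0,\infty)$, with $\omega(0)=0$. The infimum is attained at $y=0$, since each $|y_l-y_l'|$ is stochastically dominated by a uniform variable on $[0,1]$. By the layer-cake formula,
\[
s_\omega(\eps)=\frac1{(N-1)!}\int_0^\eps\omega^{-1}(t)^{N-1}\,dt\qquad\text{for }\eps\le\omega(1).
\]
This is $o(\eps)$. So Theorem \ref{thm:uniform} gives $\sigma_P(\eps)\ge s_\omega(\eps)$ for every coupling $P$ with modulus $\omega$ and all $\eps<\eps_0(P)$.

To see that this is optimal, fix any modulus $\omega_0$ as above and $0<\kappa\le\omega_0(N+1)-\omega_0(N)$. Consider
\[
P(x):=L\big(\kappa x_1-\omega_0(x_2+\dots+x_N)\big)_+,
\]
where $L=L(\kappa)$ normalizes the mass. As $L$ is continuous in $\kappa$ and tends to infinity when $\kappa\to0$, every sufficiently large value of $L$ occurs. By concavity, $\omega_0$ is subadditive and $\kappa r+\omega_0(r')\le\omega_0(r+r')$ whenever $r,r'\ge0$ and $r+r'\le N$. Hence $P$ has modulus $\omega:=L\omega_0$.

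Let $0<\eps<1$, and note that $L\kappa=\max P\ge1$. For $x_1>\eps/(L\kappa)$ we have $\pi_1(P-\eps)_+(x_1)>0$. As $x_1$ decreases to $\eps/(L\kappa)$, the value $\pi_1(P\wedge\eps)(x_1)$ tends to $s_\omega(\eps)$. Thus $s_P(\eps)=s_\omega(\eps)$, and by Theorem \ref{thm:uniform} this single coupling satisfies
\[
\sigma_P(\eps)=\frac1{(N-1)!}\int_0^\eps\omega^{-1}(t)^{N-1}\,dt\qquad\text{for all small }\eps .
\]
For $\omega(r)=Lr^\alpha$ with $0<\alpha\le1$, the right-hand side is
\[
\frac{\alpha}{(\alpha+N-1)(N-1)!}\;\eps\Big(\frac\eps L\Big)^{(N-1)/\alpha}.
\]
In the Lipschitz case this is $\eps^N/(N!\,L^{N-1})$, with error $\eps$. The threshold computed in \cite{BR} is $\eps^N/(N^NL^{N-1})$, with error $K\eps$.

\end{document}
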